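# Collapse of the limit region in invariantly admissible policy iteration for chains of integrators with degenerate state cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariantly admissible policy iteration (PI) replaces its working region at each step by a sublevel set of the current value function. Its convergence theory is stated on the intersection of these regions. We show that this intersection can be a single point, even when every level is chosen as large as possible.

For the double integrator, this happens for every positive definite analytic state cost vanishing to order 12, every analytic exponentially stabilizing initial policy, and every sufficiently small initial region. With maximal levels, the diameters decay at the geometric rate 0.8665…, which is independent of these data. For a chain of $n$ integrators with a linear stabilizing initial policy, small regions collapse for costs of order 48 if $n\ge3$, and for costs of order four if $n\ge70$. For all sufficiently large $n$, they collapse for every positive definite analytic cost with zero Hessian at the origin and every analytic exponentially stabilizing initial policy. In each case the ratio of the computed cost to the optimal cost tends to infinity, uniformly over the nonzero states in the region. In contrast, linear quadratic regulation with maximal levels never collapses.

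## 1. Introduction

Policy iteration approaches the Hamilton–Jacobi–Bellman (HJB) equation through a sequence of linear equations, each of which gives the cost of one feedback law [1, 2]. On a bounded region it meets a difficulty: the improved policy may drive the state out of the set on which that policy was computed.

Lee, Park and Choi [3] resolved this difficulty with invariantly admissible PI. After each improvement, the region $\Omega_i$ is replaced by a sublevel set $\Omega_{i+1}\subseteq\Omega_i$ of the current value function. They proved admissibility at every step, identified the largest usable level, and gave conditions for convergence on the limit set $\hat\Omega=\bigcap_i\Omega_i$. More recently, Ehring, Azmi and Haasdonk [4] proved that the iterates are smooth when the data are smooth and the policies are exponentially stabilizing. They also build nested domains from sublevel sets and, in the bounded setting, study convergence on the limiting domain.

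Such results are informative only if the limit set is nontrivial. Remark 4 of [3] observes that the regions may become small, and suggests enlarging them by a separate computation. This paper asks whether the nested scheme can lose the whole region. To our knowledge, no such example has been given.

We show that it can, for chains of integrators whose analytic state cost vanishes to sufficiently high order at the origin, starting from any sufficiently small region. For the double integrator and order 12 we find the exact rate (Theorem 2). We then treat every longer chain, and show that order four suffices for long chains (Theorem 3). For costs $\|x\|^d$ with $d$ even and a linear initial policy, four is the least possible order, by Proposition 1.

The mechanism is as follows. The quadratic parts of the value functions obey Kleinman's iteration [5] with zero state weight. Their level ellipsoids change shape at every step, and inscribing each in its predecessor causes a geometric loss. If this loss is fast enough, the region shrinks before the state cost can influence the iteration, so the loss never stops.

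Kleinman's iteration with eigenvalues on the imaginary axis was studied by Guo and Lancaster [6]. Its polynomial form, used below, is Newton's method for spectral factorization [7]. Solving for a value function degree by degree is also classical [8]. The new ingredients are bounds on the loss of level (Lemma 2) and a bound on the nonlinear part of one PI step that is uniform in the degree (Lemma 5).

## 2. Notation and terminology

The Euclidean norm is $\|\cdot\|$, and $\mathrm j=\sqrt{-1}$. Symmetric matrices are ordered as quadratic forms. The letter $C$ denotes positive constants independent of the iteration index $i$, and $a_i\asymp b_i$ means $C^{-1}b_i\le a_i\le Cb_i$. For a transfer function $G$,
$$\|G\|_\infty=\sup_\omega|G(\mathrm j\omega)|,\qquad \|G\|_2^2=\frac1{2\pi}\int_{\mathbb R}|G(\mathrm j\omega)|^2d\omega .$$

Let $M>0$, and let $h$ be a homogeneous polynomial of degree $m$. We write $|h|_M$ for the Frobenius norm of its symmetric coefficient tensor, in coordinates where $M=I$. This is the Bombieri norm [9]. We use the following immediate consequences of the definition:

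- $|h(x)|\le|h|_M(x^*Mx)^{m/2}$ for $x\in\mathbb C^n$, and $|gh|_M\le|g|_M|h|_M$.
- If $T^TMT\le\gamma^2M'$, then $|h\circ T|_{M'}\le\gamma^m|h|_M$.
- If $M=I$ and $g$ has degree $m-1$, then $m\langle x_ag,h\rangle=\langle g,\partial_ah\rangle$. In particular, $\sum_a|\partial_ah|^2=m^2|h|^2$.

For a power series $h$, let $\|h\|_M$ be the sum of the norms of its homogeneous parts. This norm is submultiplicative. When it is finite, $h$ is analytic on $\{x^TMx<1\}$.

## 3. Preliminaries: nested regions and their limit set

Consider the chain of $n\ge2$ integrators and the cost
$$\dot x=Ax+Bu=(x_2,\dots,x_n,u)^T,\qquad \int_0^\infty\big(Q(x)+u^2\big)\,dt. \tag{1}$$
Let $V^*$ denote the optimal cost. The algorithm of [3] starts from a policy $\mu_0$ and a compact neighborhood $\Omega_0$ of the origin. At step $i$ it finds the cost $V_i$ of $\mu_i$ on $\Omega_i$, which satisfies
$$\nabla V_i^T(Ax+B\mu_i)=-Q-\mu_i^2,\qquad V_i(0)=0. \tag{2}$$
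It then sets
$$\mu_{i+1}=-\tfrac12B^T\nabla V_i,\qquad \Omega_{i+1}=\{x\in\Omega_i:V_i(x)\le c_i\},\qquad 0<c_i\le c_i^*:=\min_{\partial\Omega_i}V_i. \tag{3}$$
The new region is invariant under both policies, by (2) and
$$\nabla V_i^T(Ax+B\mu_{i+1})=-Q-\mu_{i+1}^2-(\mu_{i+1}-\mu_i)^2. \tag{4}$$
We call the choice $c_i=c_i^*$, proposed in [3, Section 4.3], the *maximal rule*. As in the convergence analysis of [3], the iteration runs indefinitely and the regions are never enlarged.

**Definition 1.** The iteration *collapses* if $\hat\Omega=\{0\}$.

**Proposition 1.** *If $Q$ is a positive definite quadratic form and $\mu_0$ is linear and stabilizing, then under the maximal rule $\hat\Omega$ is a neighborhood of the origin.*

*Proof.* By [5], $V_i=x^TP_ix$ with $P_i\ge P_{i+1}\ge P^*>0$. The eigenvalues of $P_i^{-1}P_{i+1}$ lie in $(0,1]$, and the least of them is $c_{i+1}/c_i$. Hence $c_{i+1}/c_i\ge\det P_{i+1}/\det P_i$. Every region therefore contains $\{x^TP_0x\le c_0\det P^*/\det P_0\}$. ∎

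From now on we use the following hypothesis, with integers $2\le k\le d-1$.

**Assumption 1 (orders $d$ and $k$).** The functions $Q$ and $\mu_0$ are real analytic near the origin, $Q$ is positive definite, and
$$Q(x)=O(\|x\|^d),\qquad \mu_0(x)=-K_0x+O(\|x\|^k),$$
where $A-BK_0$ is Hurwitz.

The value $k=2$ allows every analytic, locally exponentially stabilizing policy. A linear stabilizing policy is allowed for every $k$.

**Remark 1.** The standing assumptions of [3] hold for $Q=\|x\|^d$ with $d$ even and $\mu_0$ linear. The regularity of the iterates in our examples is part of Theorem 1, so only the assumption on the HJB equation needs comment.

The function $V^*$ is finite and convex, and optimal controls exist. Steering a nearby initial state onto an optimal trajectory in unit time, with a correction linear in the displacement, gives a smooth function touching $V^*$ from above. Hence $V^*$ is $\mathcal C^1$ and solves the HJB equation. Any positive definite $\mathcal C^1$ solution $U$ on $\mathbb R^n$ satisfies $U\le V^*$, because trajectories of finite cost tend to zero. Following the feedback $-\frac12B^T\nabla U$ gives $U\ge V^*$.

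## 4. Collapse of the limit set

### 4.1. The quadratic parts of the value functions

Under Assumption 1, the terms of lowest degree in (2) and (3) obey
$$A_i^TP_i+P_iA_i=-K_i^TK_i,\qquad K_{i+1}=B^TP_i,\qquad A_i:=A-BK_i. \tag{5}$$
With $\Delta_i:=K_i-K_{i+1}$, this gives
$$A_{i+1}^TP_i+P_iA_{i+1}=-K_{i+1}^TK_{i+1}-\Delta_i^T\Delta_i. \tag{6}$$

If $A_i$ is Hurwitz, then $P_i>0$, since no nonzero free motion of (1) tends to zero. By (6), an eigenvector of $A_{i+1}$ whose eigenvalue has nonnegative real part would be annihilated by $\Delta_i$. It would then be an eigenvector of $A_i$ with the same eigenvalue. Thus every $A_i$ is Hurwitz, and $0<P_{i+1}\le P_i$.

Put $v(s)=(1,s,\dots,s^{n-1})^T$ and
$$p_i(s)=s^n+K_iv(s),\qquad S_i=\frac{s^n}{p_i},\qquad G_i=1-\frac{p_{i+1}}{p_i}=\Delta_i(sI-A_i)^{-1}B.$$
Here $p_i$ is the characteristic polynomial of $A_i$, and $(sI-A_i)^{-1}B=v/p_i$. Rescaling time and the coordinates preserves the form of (1) and Assumption 1, so we assume $p_0(0)=1$.

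Define
$$\theta=2^{-1/n},\qquad \Lambda=\operatorname{diag}(1,\theta,\dots,\theta^{n-1}).$$
The substitution $x=\Lambda^i\xi$, $u=2^{-i}\tilde u$, $t=\theta^{-i}\tilde t$ preserves the dynamics. It transforms the data of step $i$ into
$$\tilde K_i=2^iK_i\Lambda^i,\quad \tilde\Delta_i=2^i\Delta_i\Lambda^i,\quad \tilde P_i=(4\theta)^i\Lambda^iP_i\Lambda^i,\quad \tilde p_i(s)=2^ip_i(\theta^is). \tag{7}$$
We write $\tilde A_i=A-B\tilde K_i$.

**Lemma 1.** *We have $p_i(0)=2^{-i}$, and on the imaginary axis*
$$2\operatorname{Re}G_i=1-|S_i|^2,\qquad |p_{i+1}|\ge\max\{\tfrac12|p_i|,\ |s|^n\}. \tag{8}$$
*The $\tilde K_i$ lie in a compact set of stabilizing gains. In particular, $\tilde P_i\asymp I$ and $t_i:=K_iB\asymp\theta^i$.*

*Proof.* For imaginary $s$, evaluate the Hermitian form (5) at $(sI-A_i)^{-1}B$. The result is
$$2\operatorname{Re}(1-S_i-G_i)=|1-S_i|^2,$$
which is the identity in (8). Equivalently, $\operatorname{Re}(p_{i+1}/p_i)=(1+|S_i|^2)/2$. This gives the inequality in (8) and the value of $p_i(0)$.

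Let $\alpha=\min_\omega|p_0(\mathrm j\omega)|>0$. By (8), $|\tilde p_i|\ge\alpha$ on the axis, and
$$|S_i(\mathrm j\omega)|\le\min\{1,\ 2^i|\omega|^n/\alpha\}\qquad(i\ge1).$$
The function $1-2G_i$ is bounded and analytic in the right half-plane. It vanishes at zero and has real part $|S_i|^2$ on the axis. With $\tau_i=p_i'(0)/p_i(0)$, the Poisson formula therefore gives
$$\tau_{i+1}-\tau_i=-2G_i'(0)=\frac1\pi\int_{\mathbb R}\frac{|S_i(\mathrm j\omega)|^2}{\omega^2}\,d\omega\le C\theta^{-i}.$$
Consequently the roots $z_l$ of $\tilde p_i$ satisfy $\sum_l|\operatorname{Re}z_l|/|z_l|^2=\theta^i\tau_i\le C$. If $z$ is a root of least modulus, then
$$\alpha\le|\tilde p_i(\mathrm j\operatorname{Im}z)|=\prod_l\Big|1-\frac{\mathrm j\operatorname{Im}z}{z_l}\Big|\le2^{n-1}\frac{|\operatorname{Re}z|}{|z|}\le C|z|.$$

The roots are thus bounded away from zero. Their moduli have product one, so they are also bounded. Every limit of the $\tilde p_i$ has its roots in the closed left half-plane and has modulus at least $\alpha$ on the axis. It is therefore Hurwitz. ∎

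Inscribing a level ellipsoid of $P_{i+1}$ in one of $P_i$ multiplies the level by
$$\lambda_i:=\min_{x\ne0}\frac{x^TP_{i+1}x}{x^TP_ix}.$$
The next lemma shows that slow decay of the scalar $t_i$ forces a large loss of level.

**Lemma 2.** *Let $\varepsilon_i=1-t_{i+1}/t_i$. Then*
$$\lambda_i\le\varepsilon_{i+1}\quad(i\ge0),\qquad \lambda_i\le4\varepsilon_i^2\big(1+2\sqrt{\varepsilon_{i+1}}\big)^2\quad(i\ge1). \tag{9}$$
*Consequently, with $\varepsilon=1-\theta\le(\ln2)/n$,*
$$\limsup_{i\to\infty}(\lambda_0\cdots\lambda_{i-1})^{1/i}\le\ell_n:=\min\big\{\varepsilon,\ 4\varepsilon^2(1+2\sqrt\varepsilon)^2\big\}. \tag{10}$$

*Proof.* Use coordinates in which $P_i=I$. Write $F=A_{i+1}$, $P=P_{i+1}$, $b=B=K_{i+1}^T$, $q=\Delta_i^T$ and $t=t_{i+1}$. Then
$$F+F^T=-bb^T-qq^T,\qquad F^TP+PF=-bb^T. \tag{11}$$
Since $\|b\|^2=t=-\operatorname{tr}F$, the trace of the first equation gives $\|q\|^2=t$. The trace of the second gives $b^TPb+q^TPq=t$. As $b^TPb=t_{i+2}$, we obtain $q^TPq=t\varepsilon_{i+1}$. This proves the first bound, and shows that $\varepsilon_i>0$ for $i\ge1$.

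For the second bound we filter the test vector $q$, using a device familiar from weak-type estimates for conjugate functions. Let $i\ge1$, $G=G_i$, and
$$\sigma=\frac{2(t_i-t)}{t},\qquad \Phi=\frac{G}{\sigma+G}.$$
By (8), $\operatorname{Re}G\ge0$ in the closed right half-plane. Hence $\Phi$ is stable and $|\Phi|^2\le\operatorname{Re}\Phi$. Since $G(s)\sim(t_i-t)/s$ at infinity, the impulse response $\varphi$ of $\Phi$ has $\varphi(0+)=t/2$. Fourier inversion gives $\|\Phi\|_2^2\le\varphi(0+)/2=t/4$. Set
$$x=q-\int_0^\infty\varphi(\tau)e^{F\tau}q\,d\tau.$$
By (11), the controllability Gramian of $(F,q)$ is at most $I$. Therefore $\|x\|\ge\sqrt t-\|\Phi\|_2\ge\sqrt t/2$.

Also by (11), the $2\times2$ matrix $I-[b\ q]^T(sI-F)^{-1}[b\ q]$ is unitary for imaginary $s$. Its off-diagonal entries thus have equal modulus. So $\Psi=b^T(sI-F)^{-1}q$ satisfies
$$|\Psi|=|q^T(sI-F)^{-1}b|=\Big|\frac G{1-G}\Big|\ \text{ on the axis},\qquad \|\Psi\|_2^2=q^TPq=t\varepsilon_{i+1}.$$
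The function $b^Te^{F\tau}x$, $\tau>0$, is the restriction of a function with Fourier transform $(1-\bar\Phi)\Psi$. Moreover,
$$(1-\Phi)\frac G{1-G}=\frac\sigma{1+\sigma}\Big(\Phi+\frac G{1-G}\Big),\qquad \frac\sigma{1+\sigma}\le2\varepsilon_i.$$
Plancherel's theorem now gives $\sqrt{x^TPx}\le2\varepsilon_i(\sqrt t/2+\sqrt{t\varepsilon_{i+1}})$. Dividing by $\|x\|$ proves the second bound.

Finally, the geometric mean of $1-\varepsilon_1,\dots,1-\varepsilon_N$ tends to $\theta$, by Lemma 1. The arithmetic means of the $\varepsilon_i$ thus have upper limit at most $\varepsilon$. Apply the arithmetic–geometric mean inequality to each factor in (9), and use concavity of the square root, to obtain (10). ∎

By (7), the diameter of $\{x^TP_ix\le c\}$ is comparable to $\sqrt{(4\theta)^ic}$. For every $n\ge2$ we have $4\theta\ell_n\le4\theta(1-\theta)<1$. Hence the nested ellipsoids of the quadratic parts shrink to a point. It remains to show that the nonlinear terms do not stop this process.

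### 4.2. The nonlinear part of one step

**Definition 2.** A pair $(\nu,\gamma)$ with $\nu\ge\frac12$ and $\gamma>0$ is a *gain pair* for $K_0$ if there are $\eta>0$ and symmetric matrices $M_i\asymp I$ such that, for all large $i$,
$$\tilde A_i^TM_i+M_i\tilde A_i+M_iBB^TM_i+\nu^{-2}\tilde\Delta_i^T\tilde\Delta_i\le-\eta M_i, \tag{12}$$
$$\Lambda M_i\Lambda\le\gamma^2M_{i+1}. \tag{13}$$

To construct gain pairs we use three published facts.

- **(F1)** For a stable, strictly proper rational function, $\|G\|_\infty$ is at most twice the sum of its Hankel singular values [10].
- **(F2)** For every real polynomial $W$ of degree at most $m$, where $m\ge2$, and all $0<a<b$,
$$\Big|\int_{a\le|y|\le b}e^{\mathrm jW(y)}\frac{dy}y\Big|\le C\log m,$$
with an absolute constant $C$. This is due to Parissis [11, Section 4].
- **(F3)** If $F$ is Hurwitz and $\|H(sI-F)^{-1}B\|_\infty<1$, then some $X>0$ satisfies $F^TX+XF+XBB^TX+H^TH<0$. This is the bounded real lemma [12].

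**Lemma 3.** *There is an absolute constant $C_*$ such that $\|G_i\|_\infty\le g_n:=\min\{n,\ C_*\log n\}$ for all $i\ge1$.*

*Proof.* By (8), $|G_i(s)+G_i(-s)-\frac12|\le\frac12$ on the axis. This function has the same Hankel operator as $G_i$. Each of the at most $n$ Hankel singular values is therefore at most $\frac12$, and (F1) gives $\|G_i\|_\infty\le n$.

Next, $\frac12-G_i(1/s)$ is stable and strictly proper. Its real part at $\mathrm j\omega$ is $1/(2W(\omega))$, where
$$W(\omega)=\big|\omega^np_i\big(1/(\mathrm j\omega)\big)\big|^2\ge1$$
is a polynomial of degree $2n$. Its imaginary part is, up to sign,
$$\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{dy}{y\,W(\omega+y)}. \tag{14}$$
Consider the even function equal to $2-|z|$ for $|z|\le1$ and to $1/|z|$ otherwise. It is convex on $[0,\infty)$ and tends to zero. By Pólya's criterion it is the Fourier transform of a positive measure $\chi$ of mass two. Thus $1/W=\int e^{\mathrm jzW}d\chi(z)$. Applying Fubini's theorem and (F2) to the truncations of (14) bounds it by $C\log(2n)$. ∎

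**Lemma 4.** *For every stabilizing $K_0$, every $N>g_n$ and every $k\ge2$, the following is a gain pair:*
$$\nu=N\sqrt{k+1},\qquad \gamma^2=\frac{k+1}{k\theta}.$$

*Proof.* The controllability Gramian of $(\tilde A_i,B)$ is
$$\Sigma_i=\frac1{2\pi}\int_{\mathbb R}\frac{v(\mathrm j\omega)v(\mathrm j\omega)^*}{|\tilde p_i(\mathrm j\omega)|^2}\,d\omega,$$
and $\Sigma_i\asymp I$ by Lemma 1. We have $\Lambda v(s)=v(\theta s)$, and (8) gives $|\tilde p_{i+1}(\mathrm j\omega)|\ge|\tilde p_i(\mathrm j\theta\omega)|$. Hence $\Lambda\Sigma_{i+1}\Lambda\le\theta^{-1}\Sigma_i$, or equivalently
$$\Lambda\Sigma_i^{-1}\Lambda\le\theta^{-1}\Sigma_{i+1}^{-1}. \tag{15}$$

The map $\mathcal R_i(X)=\tilde A_i^TX+X\tilde A_i+XBB^TX$ is convex in the matrix order and vanishes at $\Sigma_i^{-1}$. By Lemmas 1 and 3 and (F3), there are $\eta'>0$, independent of $i\ge1$, and $X_i>0$ with
$$\mathcal R_i(X_i)\le-N^{-2}\tilde\Delta_i^T\tilde\Delta_i-\eta'I.$$
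Multiplying on both sides by $X_i^{-1}$ and comparing with the Lyapunov equation of $\Sigma_i$ shows that $X_i^{-1}\ge\Sigma_i$.

Take $M_i=(k\Sigma_i^{-1}+X_i)/(k+1)$. Then $\frac k{k+1}\Sigma_i^{-1}\le M_i\le\Sigma_i^{-1}$. Convexity gives (12), and (15) gives (13). ∎

Policy improvement differentiates the value function, so a direct estimate would lose a factor proportional to the degree. Inequality (12) prevents this loss.

**Lemma 5.** *Fix $i$, and let $M=M_i>0$ satisfy (12). Let $w$ and $\tilde Q$ be power series of orders at least $k$ and $k+1$, where $k\ge2$. Suppose that $2\|w\|_M<\sqrt\eta$ and $\|\tilde Q\|_M<\infty$. Then equation (2), for the policy $-\tilde K_ix+w$ and the state cost $\tilde Q$, has a solution $x^T\tilde P_ix+h$ with $h$ of order at least $k+1$. With $w^+=-\frac12B^T\nabla h$,*
$$\max\{\|w^+\|_M,\ \sqrt\eta\,\|h\|_M\}\le\frac{\nu\|w\|_M+\eta^{-1/2}\big(\|\tilde Q\|_M+\|w\|_M^2\big)}{1-2\eta^{-1/2}\|w\|_M}. \tag{16}$$

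*Proof.* Use coordinates in which $M=I$. Write $F=\tilde A_i$, $\Delta=\tilde\Delta_i$ and $Lh=\nabla h^TFx$. Subtracting the quadratic terms from (2) leaves
$$-Lh=-2(\Delta x)w+e,\qquad e:=\tilde Q+w^2-2ww^+. \tag{17}$$

In this proof, subscripts on series denote homogeneous parts. By Section 2,
$$m\langle Lh_m,h_m\rangle=\sum_{a,b}F_{ab}\langle\partial_ah_m,\partial_bh_m\rangle .$$
The Gram matrix on the right is positive semidefinite and has trace $m^2|h_m|^2$. Pairing it with (12) gives
$$-2m\langle Lh_m,h_m\rangle\ge|B^T\nabla h_m|^2+\nu^{-2}|\Delta\nabla h_m|^2+\eta m^2|h_m|^2. \tag{18}$$
In particular, $L$ is invertible in each degree. Since $e_m$ involves only parts of $h$ of degree below $m$, equation (17) determines $h$ recursively, and $h$ has order at least $k+1$.

By (17) and Young's inequality, the left side of (18) equals
$$-4\langle w_{m-1},\Delta\nabla h_m\rangle+2m\langle e_m,h_m\rangle$$
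and is at most
$$4\nu^2|w_{m-1}|^2+\nu^{-2}|\Delta\nabla h_m|^2+\tfrac2\eta|e_m|^2+\tfrac\eta2m^2|h_m|^2.$$
Since $m\ge3$, it follows that
$$\max\{|w^+_{m-1}|,\ \sqrt\eta\,|h_m|\}\le\nu|w_{m-1}|+\eta^{-1/2}|e_m|.$$
Every partial sum $Y$ of the left side over $m$ therefore satisfies
$$Y\le\nu\|w\|_M+\eta^{-1/2}\big(\|\tilde Q\|_M+\|w\|_M^2+2\|w\|_MY\big).$$
This proves (16) and the convergence of $h$. ∎

### 4.3. A criterion for collapse

**Theorem 1.** *Let Assumption 1 hold, and let $(\nu,\gamma)$ be a gain pair for $K_0$. Suppose that $\lambda_0\cdots\lambda_{i-1}\le C_0\lambda^i$ for all $i\ge0$, and that $\rho:=\sqrt{4\theta\lambda}$ satisfies*
$$4\rho^{d-2}<1,\qquad \kappa:=2\nu\gamma^k\rho^{k-1}<1. \tag{19}$$
*Then, for every $\Omega_0$ contained in a sufficiently small ball about the origin and every choice of levels in (3), all iterates exist and are analytic, and:*

1. *$c_i\le C\lambda^i$ and $\operatorname{diam}\Omega_i\le C\rho^i$, so the iteration collapses;*
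2. *$\operatorname{diam}\Omega_{i+1}\asymp\sqrt{(4\theta)^ic_i}$, and under the maximal rule $c_i\asymp\lambda_0\cdots\lambda_{i-1}$;*
3. *$\inf_{x\in\Omega_i\setminus\{0\}}V_i(x)/V^*(x)\to\infty$.*

*Proof.* **Step 1: estimates on prescribed ellipsoids.** Solve (2) and the policy update in formal power series. Write the resulting policies as $-K_ix+w_i$ and the values as $U_i=x^TP_ix+h_i$.

For any fixed $i$, a small multiple of a strict Lyapunov matrix satisfies (12) with some constants. Lemma 5, applied after a dilation, shows inductively that each of these series converges near the origin. It also shows that $w_i$ has order at least $k$ and $h_i$ has order at least $k+1$.

For uniform bounds, let $r>0$ be small. Put $r_i=r\rho^i$ and $T_i=r_i\Lambda^i$, and define
$$\tilde w_i=\frac{2^i}{r_i}\,w_i\circ T_i,\qquad \tilde h_i=\frac{(4\theta)^i}{r_i^2}\,h_i\circ T_i,\qquad \tilde Q_i=\frac{4^i}{r_i^2}\,Q\circ T_i.$$
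These three series are related as in Lemma 5, and
$$\tilde w_{i+1}(\xi)=\frac2\rho\,\tilde w_i^+(\rho\Lambda\xi).$$
Until $r$ is fixed, constants are independent of $r$. Assumption 1 gives
$$\|\tilde Q_i\|_{M_i}\le Cr(4\rho^{d-2})^i. \tag{20}$$

Condition (19) and $\nu\ge\frac12$ imply $\gamma\rho<1$. By (13),
$$y_{i+1}:=\|\tilde w_{i+1}\|_{M_{i+1}}\le2\gamma^k\rho^{k-1}\|\tilde w_i^+\|_{M_i}.$$
Let (12) and (13) hold for $i\ge i_0$. For these $i$, as long as $y_i\le\sqrt\eta/4$, Lemma 5 yields
$$y_{i+1}\le\kappa y_i+Cy_i^2+Cr(4\rho^{d-2})^i.$$
For the finitely many $i\le i_0$, both $y_i$ and $\|\tilde h_i\|_{M_i}$ are $O(r)$. Fix $\zeta$ with $\max\{\kappa,4\rho^{d-2}\}<\zeta<1$. For small $r$, induction gives $y_i\le Cr\zeta^i$. Then (16) gives $\|\tilde h_i\|_{M_i}\le Cr\zeta^i$.

Hence $U_i$ is analytic and solves (2) on $E_i:=T_i\{\xi^TM_i\xi<1\}$. Since $\tilde P_i\asymp I$,
$$|h_i(x)|\le\delta_i\,x^TP_ix\quad\text{on }E_i,\qquad \delta_i:=Cr\zeta^i. \tag{21}$$
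Now fix $r$ so small that all $\delta_i\le\frac13$ and $\prod_i(1+\delta_i)/(1-\delta_i)\le2$. For $x=T_i\xi$ we have $x^TP_ix=r^2\lambda^i\,\xi^T\tilde P_i\xi$. So there is $a>0$ with
$$D_i:=\{x^TP_ix\le a\lambda^i\}\subset E_i\cap E_{i+1}\qquad\text{for all }i. \tag{22}$$

**Step 2: the actual regions.** Take $\Omega_0$ so small that the trajectories of $\mu_0$ starting in it remain in $E_0$ and tend to zero, and that $4C_0c_0^*\le a$. We prove by induction that $\Omega_i\subset E_i$, that $V_i=U_i$ on $\Omega_i$, and that
$$c_i\le c_0\prod_{l<i}\lambda_l\frac{1+\delta_{l+1}}{1-\delta_l}. \tag{23}$$
For $i=0$ this follows by integrating (2) along trajectories.

Assume the claims at step $i$. Then $c_i\le a\lambda^i/2$. By (21) and (22), the set $Z=\{x\in E_i:U_i(x)\le c_i\}$ is compact and lies in the interior of $D_i$. By (2) and (4), $U_i$ decreases strictly along nonzero trajectories of both series policies. Thus $Z$ is invariant under both, and their trajectories in $Z$ tend to zero.

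It follows that $\{x\in E_i:U_i<c_i\}$ is connected and dense in $Z$. This set contains the origin and misses $\partial\Omega_i$, so it lies in $\Omega_i$. Hence $\Omega_{i+1}=Z\subset E_{i+1}$. On $Z$ the policy $\mu_{i+1}$ equals its series, and integrating (2) gives $V_{i+1}=U_{i+1}$ there.

On $\partial Z$ we have $U_i=c_i$, and $\partial Z$ meets every ray from the origin. Therefore (21) gives
$$\frac{1-\delta_{i+1}}{1+\delta_i}\,\lambda_ic_i\le c_{i+1}^*\le\frac{1+\delta_{i+1}}{1-\delta_i}\,\lambda_ic_i. \tag{24}$$
This completes the induction. Moreover,
$$\{x^TP_ix\le c_i/2\}\subset\Omega_{i+1}\subset\{x^TP_ix\le2c_i\}.$$
Together with (7), (23) and (24), these inclusions prove statements 1 and 2.

**Step 3: comparison with the optimal cost.** In the coordinates $x=T_i\xi$ the state cost is $\tilde Q_i$. The rescaled $U_i$ is at least $C^{-1}\|\xi\|^2$ on $\{\xi^TM_i\xi<1\}$.

Fix $l$, and apply the feedback $-K_l\xi$ in these coordinates. For large $i$, its cost on that set is at most
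$$\xi^TP_l\xi+C_l(4\rho^{d-2})^i\|\xi\|^2.$$
Hence $\limsup_i\sup_{\Omega_i\setminus\{0\}}V^*/V_i\le C\|P_l\|$, with $C$ independent of $l$. By (7) and Lemma 1, $\|P_l\|\le C\theta^l$. Letting $l\to\infty$ proves statement 3. ∎

### 4.4. The double integrator

**Theorem 2.** *Let $n=2$. Let $Q$ be positive definite and analytic with $Q=O(\|x\|^{12})$, and let $\mu_0$ be any analytic, locally exponentially stabilizing policy. Then, for every sufficiently small $\Omega_0$ and every choice of levels, the iteration collapses and statement 3 of Theorem 1 holds. Under the maximal rule,*
$$c_i\asymp\lambda^i,\qquad \operatorname{diam}\Omega_i\asymp\rho^i, \tag{25}$$
*where*
$$\lambda=\frac{1+\sqrt2-\sqrt{2\sqrt2-1}}4=0.26550\ldots,\qquad \rho=\sqrt{2\sqrt2\,\lambda}=0.86658\ldots$$

*Proof.* Here $\theta=1/\sqrt2$ and $\tilde K_i=(1,\beta_i)$ with $\beta_i>0$. Solving (5) gives
$$\tilde P_i=\frac1{2\beta_i}\begin{pmatrix}1&\beta_i\\ \beta_i&1+\beta_i^2\end{pmatrix},\qquad \beta_{i+1}=\theta\Big(\beta_i+\frac1{\beta_i}\Big),\qquad \tilde\Delta_i=\big(\tfrac12,\ \beta_i-\theta\beta_{i+1}\big).$$
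The recursion maps $(0,\infty)$ into $[\sqrt2,\infty)$, where it is a contraction. Thus $\beta_i\to\beta=\sqrt{1+\sqrt2}$ geometrically.

The matrix $P_i^{-1}P_{i+1}$ is similar to $\theta^3\tilde P_i^{-1}\Lambda^{-1}\tilde P_{i+1}\Lambda^{-1}$. The limit of the latter has determinant $\frac14$ and trace
$$(1+\beta^2)(\theta^3+\theta)-2\theta^2\beta^2=\frac{1+\sqrt2}2.$$
Its smaller eigenvalue is $\lambda$, and this eigenvalue is simple. Hence $\lambda_i\to\lambda$ geometrically, and $\lambda_0\cdots\lambda_{i-1}\asymp\lambda^i$.

Take
$$M_i=M=\begin{pmatrix}9/10&2/3\\2/3&2\end{pmatrix},\qquad \nu^2=\frac27,\qquad \gamma^2=1.06.$$
The negative of the left side of (12) converges to the symmetric matrix with entries
$$\begin{aligned}
(1,1):&\quad \tfrac1{72},\\
(1,2):&\quad \tfrac23\beta-\tfrac7{30}-\tfrac74\beta(1-\theta)=0.0061\ldots,\\
(2,2):&\quad 4\beta-\tfrac{16}3-\tfrac72\beta^2(1-\theta)^2=0.1568\ldots
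\end{aligned}$$
This matrix is positive definite. So is
$$\gamma^2M-\Lambda M\Lambda=\begin{pmatrix}0.054&0.2352\ldots\\0.2352\ldots&1.12\end{pmatrix}.$$
Thus $(\nu,\gamma)$ is a gain pair. Finally, $4\rho^{10}<0.96$ and $2\nu\gamma^2\rho<0.99$. Theorem 1 applies with $d=12$ and $k=2$. ∎

**Remark 2.** Among the costs $Q=\|x\|^d$ with $d$ even, the law (25) holds on small regions exactly when $d\ge12$. Indeed, if $d\le10$, then $Q\ge x_1^{10}$ on the unit ball. The optimal cost $J$ for $x_1^{10}+u^2$ is finite, convex and positive away from zero. It also satisfies $J(sx_1,s^3x_2)=s^8J(x)$ for $s>0$. Hence $V_i\ge J\ge C^{-1}\|x\|^8$ on small regions, so $(\operatorname{diam}\Omega_{i+1})^8\le Cc_i$. This contradicts (25), because $\rho^8>0.31>\lambda$. The argument does not exclude collapse at another rate for $4\le d\le10$.

### 4.5. Longer chains and quartic costs

**Theorem 3.** *There is an absolute constant $n_0\ge70$ with the following property. Let Assumption 1 hold in one of these cases:*

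- *(a) $n\ge3$, $d=48$, $k=47$;*
- *(b) $n\ge70$, $d=4$, $k=3$;*
- *(c) $n\ge n_0$, $d=4$, $k=2$.*

*Then, for every sufficiently small $\Omega_0$ and every choice of levels, the iteration collapses and statement 3 of Theorem 1 holds. Moreover, $\operatorname{diam}\Omega_i\le C(0.81)^i$ in case (a), and $\operatorname{diam}\Omega_i\le C(4/n)^i$ in cases (b) and (c).*

*Proof.* Use Lemma 2 with $\lambda$ slightly larger than $\ell_n$, and Lemma 4 with $N$ slightly larger than $g_n$. The inequalities (19) are strict, so it suffices to check them at $\lambda=\ell_n$ and $N=g_n$. There $\rho^2=4\theta\ell_n$ and
$$\kappa=2g_n\sqrt{k+1}\,\Big(1+\frac1k\Big)^{k/2}\theta^{-1/2}(4\ell_n)^{(k-1)/2}.$$

In case (a), $\kappa\le26n(4\varepsilon)^{23}$. For $n=3$ we have $4\varepsilon<0.826$, and this bound is below $0.97$. For $n\ge4$ it is at most $26n(2.78/n)^{23}<0.03$. The same estimates give $4\rho^{46}<1$. Also $\rho^2\le4\theta(1-\theta)<0.655<0.81^2$.

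For $n\ge70$ we have $1+2\sqrt\varepsilon<1.2$, and hence
$$\rho^2\le4\ell_n\le16(1.2)^2\frac{(\ln2)^2}{n^2}<\frac{11.1}{n^2}.$$
Thus $\rho<4/n$ and $4\rho^2<1$. In case (b),
$$\kappa\le6.16\,n\cdot2^{1/140}\cdot\frac{11.1}{n^2}<\frac{69}n<1.$$
In case (c), Lemma 3 gives $\kappa\le C(\log n)/n$ with an absolute constant. This is below one for large $n$. Theorem 1 now applies in each case. ∎

A nonnegative analytic function that vanishes at the origin together with its Hessian is $O(\|x\|^4)$. Case (c) therefore covers every positive definite analytic cost with zero Hessian, and every analytic exponentially stabilizing initial policy.

**Remark 3.** For homogeneous costs, a large control weight can replace smallness of the region. Consider the running cost $\|x\|^d+Ru^2$ and a linear stabilizing $\mu_0$. Dividing $x$ and $u$ by $R^{1/(d-2)}$ reduces the problem to $R=1$ and shrinks $\Omega_0$ by the same factor. For the pairs $(n,d)$ in Theorems 2 and 3, any fixed compact initial region therefore collapses once $R$ is large enough.

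## 5. Numerical illustration

Take $n=2$ and $\mu_0=-x_1-\beta x_2$, where $\beta=\sqrt{1+\sqrt2}$. This is a well-damped controller, with damping ratio about $0.78$. In this case $\beta_i=\beta$ for all $i$, so the nested ellipsoids of the quadratic parts are known exactly.

The table lists their levels and widths relative to $i=0$. The entries are evaluated from the formulas above and are not simulation results. By (21) and (24), for $Q=\|x\|^{12}$ the true regions of the maximal rule match them with a relative error that tends to zero, uniformly in $i$, as $\Omega_0$ shrinks.

| $i$ | level $\lambda^i$ | $x_1$-width $\rho^i$ | $x_2$-width $(\theta\rho)^i$ |
|---|---|---|---|
| 1 | $0.266$ | $0.867$ | $0.613$ |
| 10 | $1.7\times10^{-6}$ | $0.239$ | $7.5\times10^{-3}$ |
| 20 | $3.0\times10^{-12}$ | $0.057$ | $5.6\times10^{-5}$ |
| 40 | $9.2\times10^{-24}$ | $0.0033$ | $3.1\times10^{-9}$ |

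The quantity $\sup_{\Omega_{i+1}}|\mu_{i+1}-\mu_i|$ tends to zero, so the stopping test of [3] is eventually met for any tolerance. Meanwhile $V_i/V^*$ tends to infinity throughout the region, away from the origin.

## 6. Conclusions

The limit set of invariantly admissible PI can consist of the origin alone, even for a controllable linear system with a convex polynomial cost and maximal levels. We proved this on small initial regions for every chain of at least two integrators whose analytic state cost vanishes to sufficiently high order. The double integrator has an exact rate that does not depend on the data, and order four suffices for long chains. A convergence theorem on the limit set therefore needs a separate argument that the set is nontrivial.

Two questions remain open. The first is the least dimension in which a quartic cost causes collapse; we do not expect the bound 70 to be sharp. The second is whether nested invariant regions that are not sublevel sets of the value functions can always avoid collapse.
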